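# Interaction-Grounded Learning by Guessing the Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an observer who sees a learner's context and feedback, and must guess which of $K$ actions the learner picked at random. We show that E2G, the Interaction-Grounded Learning algorithm of Xie et al. (2021), maximizes the empirical accuracy of such a guess. This gives a short proof of its $\widetilde O(K^{1/3}T^{2/3})$ regret bound from convexity, Markov's inequality and a union bound. The proof also lowers the warm-up cost from $\widetilde O(K^2/\eta^2)$ to $\widetilde O(K/\eta^2)$, where $\eta$ is the identifiability margin. The original statement omits from its warm-up a logarithmic factor that the original proof uses. We keep this factor and show that the statement is false without it.

## 1 Introduction

In Interaction-Grounded Learning (IGL), a learner never sees its reward. It receives feedback that depends on the reward in an unknown way, and it must learn a policy and a reward decoder together. The main theorem of Xie, Langford, Mineiro and Momennejad (2021) shows that their algorithm, E2G, does this with sublinear regret.

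Their proof begins with a uniform deviation bound for an importance-weighted objective. Three lemmas then introduce an empirical threshold, show that crossing it certifies the sign of the decoder, and show that it is eventually crossed. The remaining step is referred to the analysis of Epoch-Greedy (Langford and Zhang, 2007). Reaching the stated rate also takes a variance argument, because the Hoeffding bound they use gives $K^{5/6}$ in place of $K^{1/3}$ under their schedule.

We give a shorter route. A policy $\pi$ and a decoder $\psi$ define a way to guess the action: follow $\pi$ with probability $\psi(y)$, and otherwise guess uniformly. E2G selects the pair whose guesses score best. Scores lie in $[0,1]$ and have mean at most $2/K$. One inequality, checked at the four corners of a square, then bounds the chance that an inferior pair outscores the optimal one. This single bound excludes both reversed decoders and poor policies, with the right dependence on $K$. No variance calculation or empirical threshold is needed.

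### Our contribution

Section 3 rewrites the objective as a guessing score. It also gives a direct proof of the batch guarantee of Xie et al., which the regret proof does not use.

Section 4 proves the main theorem, with explicit constants and a smaller additive term. The whole argument consists of Lemma 1, identity (2), Lemma 2 and the proof of Theorem 2. It invokes no outside concentration or regret theorem.

Section 5 shows that the printed warm-up length must be corrected, by giving a three-action counterexample.

## 2 Problem Definition

In each round, a context $x\sim d_0$ is drawn independently and the learner chooses one of $K$ actions, $a$. The environment draws a hidden reward $r\in\{0,1\}$ with mean $R(x,a)$ and reveals feedback $y$.

The learner has a class $\Pi$ of stochastic policies and a class $\Psi$ of decoders $\psi:\mathcal Y\to[0,1]$. As in the proofs of Xie et al., both classes are finite. Remark 4 treats covering numbers.

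Let $V(\pi)$ and $V(\pi,\psi)$ be the expectations of $r$ and of $\psi(y)$ when actions follow $\pi$. Let $\pi^\star$ maximize $V$ over $\Pi$, and write $V^\star=V(\pi^\star)$. If $\pi^{(t)}$ is the policy used in round $t$, set
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^\star-V(\pi^{(t)})\big).
$$
Xie et al. define regret as the expectation of this quantity and state their bound with high probability. We prove both forms.

## 3 Guessing with Conditional Independence

We use the two assumptions of Xie et al.

**Assumption 1 (conditional independence).** The law of $y$ given $(x,a,r)$ depends only on $r$.

### 3.1 The Proxy Objective as a Score

Fix a baseline policy $\pi_{\rm bad}$, and put
$$
b=V(\pi_{\rm bad}),\qquad \Delta\psi=\mathbb E[\psi(y)\mid r=1]-\mathbb E[\psi(y)\mid r=0].
$$
Assumption 1 gives $V(\pi,\psi)=\mathbb E[\psi(y)\mid r=0]+V(\pi)\Delta\psi$. The learning objective therefore factors:
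$$
\mathcal L(\pi,\psi):=V(\pi,\psi)-V(\pi_{\rm bad},\psi)=(V(\pi)-b)\,\Delta\psi. \tag{1}
$$
Let $\psi^\star$ maximize $\Delta\psi$ over $\Psi$. Write $\Delta^\star=\Delta\psi^\star$ and $\mathcal L^\star=\mathcal L(\pi^\star,\psi^\star)$.

**Assumption 2 (identifiability).** For some $\eta>0$, we have $\mathcal L^\star\ge b+\eta$.

**Lemma 1.** *If $\mathcal L=\mathcal L(\pi,\psi)>b$, then both factors in (1) are positive, and*
$$
\mathcal L^\star-\mathcal L\ge\Delta^\star\,(V^\star-V(\pi)),\qquad
\mathcal L^\star-\mathcal L\ge(V^\star-b)(\Delta^\star-\Delta\psi).
$$

*Proof.* The factors have the same sign. They are at least $-b$ and $-1$ respectively, so if both were negative their product would be at most $b$. Hence both are positive, and replacing either one by its maximum can only increase the product. Subtracting these two upper bounds on $\mathcal L$ from $\mathcal L^\star$ gives the claims. ∎

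In particular, $0<\Delta^\star\le1$, and every pair satisfies $\mathcal L\le\mathcal L^\star\le V^\star-b\le1-b$.

**The guessing score.** Given $(x,y)$, draw a guess from $\pi$ with probability $\psi(y)$ and from $\pi_{\rm bad}$ otherwise. The probability of guessing $a$ is
$$
q_{\pi,\psi}(x,a,y)=\psi(y)\,\pi(a|x)+(1-\psi(y))\,\pi_{\rm bad}(a|x)\in[0,1].
$$
If the data are collected by a policy $d$ with $d(a|x)>0$, then
$$
\mathbb E\left[\frac{q_{\pi,\psi}(x,a,y)}{d(a|x)}\right]
=V(\pi,\psi)+1-V(\pi_{\rm bad},\psi)=1+\mathcal L(\pi,\psi). \tag{2}
$$
The empirical objective of Xie et al. is the sample average of $(\pi-\pi_{\rm bad})\psi/d$. This equals $q_{\pi,\psi}/d-\pi_{\rm bad}/d$, and the last term does not depend on $(\pi,\psi)$. Thus *their objective and the sample average of $q_{\pi,\psi}/d$ have the same maximizers.* Ties may be broken arbitrarily. We write $q^\star=q_{\pi^\star,\psi^\star}$.

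### 3.2 Sample Complexity

Suppose $d$ collects $n$ independent samples. For $\delta\in(0,1)$, define
$$
\ell=\log\frac{2|\Pi||\Psi|}{\delta},\qquad
M=\sup_{x,a}\frac1{d(a|x)},\qquad
C=\max_{\pi\in\Pi\cup\{\pi_{\rm bad}\}}\mathbb E\left[\frac{\pi(a|x)^2}{d(a|x)^2}\right].
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose*
$$
\varepsilon:=\sqrt{\frac{4C\ell}{n}}+\frac{M\ell}{3n}\le\frac\eta2 .
$$
*With probability at least $1-\delta$, every empirical maximizer $(\hat\pi,\hat\psi)$ satisfies*
$$
V^\star-V(\hat\pi)\le\frac{2\varepsilon}{\Delta^\star},\qquad
\Delta^\star-\Delta\hat\psi\le\frac{2\varepsilon}{V^\star-b}.
$$

*Proof.* Fix a pair with $\mathcal L\le\mathcal L^\star-2\varepsilon$, and let $Z=(q_{\pi,\psi}-q^\star)/d$. By (2), $\mathbb EZ\le-2\varepsilon$. Both scores lie between $0$ and $\max(\pi,\pi^\star,\pi_{\rm bad})$, so $Z\le M$ and $\mathbb EZ^2\le3C\le 4C$.

Define $\lambda$ by $1/\lambda=\sqrt{4Cn/\ell}+2M/3$. Then $\lambda Z\le3/2$ and $4C\lambda+\ell/(n\lambda)\le2\varepsilon$. Since $e^z\le1+z+z^2$ for $z\le3/2$,
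$$
\mathbb Ee^{\lambda Z}\le1-2\varepsilon\lambda+4C\lambda^2\le1-\ell/n\le e^{-\ell/n}.
$$
The pair can be a maximizer only if $\sum_jZ_j\ge0$. By Markov's inequality, this has probability at most $e^{-\ell}$. So with probability at least $1-\delta$, every maximizer has $\mathcal L>\mathcal L^\star-2\varepsilon\ge b$. Lemma 1 gives both bounds. ∎

**Remark 1.** In place of $C$, Xie et al. write $\max_{\pi\in\Pi}\|\pi/d\|_{2,d}$ without defining the norm. Their proof uses twice this quantity to bound the variance of $(\pi-\pi_{\rm bad})\psi/d$, so we read it as a second moment and include the baseline. Including the baseline changes nothing if $\pi_{\rm bad}\in\Pi$ or $d=\pi_{\rm bad}$. Appendix A shows that the theorem fails in general if either convention is dropped. The numerical constants are theirs.

## 4 The Interactive Algorithm

From now on $\pi_{\rm bad}$ is uniform. Then $V^\star\le Kb$, so $b<\mathcal L^\star\le(K-1)b$, which forces $K\ge3$.

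**Algorithm 1 (E2G; Xie et al., 2021).** In epoch $i=1,2,\dots$:

1. Play one uniformly random action, and add $(x,a,y)$ to the exploration sample.
2. Choose $(\pi_i,\psi_i)\in\Pi\times\Psi$ to maximize the average of $(K\pi(a|x)-1)\psi(y)$ over the $i$ exploration samples.
3. Play $\pi_i$ for $n_i$ rounds.

### 4.1 Analysis of E2G

Fix a horizon $T\ge1$ and $\delta\in(0,1)$, and let $\iota=\log(2T|\Pi||\Psi|/\delta)$.

**Theorem 2 (main theorem).** *Let Assumptions 1 and 2 hold. Take any $W\ge6K\iota/\eta^2$, and run E2G with*
$$
n_i=\begin{cases}0,& i\le W,\\ \big\lfloor\sqrt{i/(K\iota)}\big\rfloor,& i>W.\end{cases}
$$
*Then, both with probability at least $1-\delta$ and in expectation,*
$$
\mathrm{Reg}(T)\le\frac{10\,(K\iota)^{1/3}T^{2/3}}{\Delta^\star}+W.
$$

**Remark 2.** The proof of Xie et al. uses the warm-up $T_0=2K^2\iota/\eta^2$. Since $K\ge3$, the choice $W=T_0$ is allowed, and it gives their bound
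$$
\widetilde O\left(\frac{K^{1/3}T^{2/3}}{\Delta^\star}+\frac{2K^2}{\eta^2}\right).
$$
Their displayed schedule drops the factor $\iota$ from $T_0$. Section 5 treats that schedule.

The proof rests on one comparison between two scores.

**Lemma 2.** *Let $(u_j,v_j)$, $j=1,\dots,n$, be i.i.d. pairs in $[0,1]^2$ with $\mathbb Eu_j=p<p^\star=\mathbb Ev_j$. The two coordinates may be dependent. Then*
$$
\Pr\Big[\sum_ju_j\ge\sum_jv_j\Big]\le e^{-n(\sqrt{p^\star}-\sqrt p)^2}
\le\exp\left(-\frac{n(p^\star-p)^2}{2(p^\star+p)}\right).
$$

*Proof.* For $s\ge1$ and $(u,v)\in[0,1]^2$,
$$
s^{u-v}\le1+(s-1)u+(s^{-1}-1)v.
$$
Indeed, the left side is convex and the right side is affine, so it suffices to check the corners. Three corners give equality, and $(1,1)$ gives $2\le s+s^{-1}$.

By Markov's inequality applied to $s^{\sum_j(u_j-v_j)}$, the probability is at most $\big(1+(s-1)p+(s^{-1}-1)p^\star\big)^n$. Take $s=\sqrt{p^\star/p}$, or let $s\to\infty$ if $p=0$. The base becomes $1-(\sqrt{p^\star}-\sqrt p)^2$, which gives the first bound. The second follows from $(\sqrt{p^\star}+\sqrt p)^2\le2(p^\star+p)$. ∎

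*Proof of Theorem 2.* The schedule is deterministic, so the exploration samples are i.i.d. with $d=1/K$. On these samples E2G maximizes the total score, and by (2) the mean score of a pair is $(1+\mathcal L)/K$. Apply Lemma 2 with $u=q_{\pi,\psi}$ and $v=q^\star$. A fixed pair with $\mathcal L<\mathcal L^\star$ is selected in epoch $i$ with probability at most
$$
\exp\left(-\frac{i\,(\mathcal L^\star-\mathcal L)^2}{2K\,(2+\mathcal L^\star+\mathcal L)}\right). \tag{3}
$$

For $i>W$, call a pair *costly* in epoch $i$ if $\Delta^\star(V^\star-V(\pi))>\sqrt{8K\iota/i}$. For a costly pair, (3) is at most $e^{-\iota}$:

- If $\mathcal L\le b$, then $\mathcal L^\star-\mathcal L\ge\eta$ and $\mathcal L^\star+\mathcal L\le(1-b)+b=1$. The fraction in (3) is at least $i\eta^2/(6K)\ge\iota$.
- If $\mathcal L>b$, then $(\mathcal L^\star-\mathcal L)^2\ge8K\iota/i$ by Lemma 1, and $\mathcal L^\star+\mathcal L\le2$. The fraction is again at least $\iota$.

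Each epoch after the warm-up therefore selects a costly pair with probability at most $|\Pi||\Psi|e^{-\iota}=\delta/(2T)$. With probability at least $1-\delta$, no epoch begun by round $T$ does so. On this event the warm-up costs at most $W$, and each later epoch costs at most
$$
1+\frac{n_i\sqrt{8K\iota/i}}{\Delta^\star}\le1+\frac{\sqrt8}{\Delta^\star}\le\frac4{\Delta^\star}.
$$

It remains to count these epochs. Suppose $m$ of them are complete by round $T$. The $j$-th has index $i\ge j$, so it lasts $1+n_i\ge\sqrt{j/(K\iota)}$ rounds. Summing gives $T\ge\frac23m^{3/2}/\sqrt{K\iota}$, and hence
$$
m\le\tfrac43X,\qquad\text{where } X:=(K\iota)^{1/3}T^{2/3}\ge1. \tag{4}
$$
Allowing for one incomplete epoch,
$$
\mathrm{Reg}(T)\le W+\frac{4(m+1)}{\Delta^\star}\le W+\frac{28X}{3\Delta^\star}.
$$
In expectation, rounds that use a costly pair add at most $T\cdot\delta/(2T)\le\frac12$. Since $\frac{28}3+\frac12<10$ and $X/\Delta^\star\ge1$, both claims follow. ∎

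## 5 Failure of the Printed Warm-Up

The schedule printed by Xie et al. has $W=2K^2/\eta^2$. With this choice the sign of the decoder can still be wrong when exploitation starts, and the stated regret bound fails.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,1)$, let $\eta$ be sufficiently small, and set $T=\lceil\eta^{-5/2}\rceil$. There is a task satisfying Assumptions 1 and 2, with $K=3$, $|\Pi|=|\Psi|=2$ and $\Delta^\star=1$, on which E2G with $W=2K^2/\eta^2$ has*
$$
\Pr[\mathrm{Reg}(T)\ge T/3]\ge c\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}(T)\ge cT/3.
$$

At this horizon the printed bound is $\widetilde O(\eta^{-2})=o(T)$. It therefore fails in expectation, and it fails as a high-probability bound when $\delta<c$.

*Proof.* Use a single context. Let $\Pi$ consist of "always play 1" and "always play 3", and let $\Psi=\{y,\,1-y\}$. With $\theta=(1-3\eta)/2$, define two tasks:
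$$
P:\ R=(1,\theta,0),\ \ y=r;\qquad\quad Q:\ R=(0,\theta,1),\ \ y=1-r.
$$
Both have $V^\star=\Delta^\star=1$ and $b=(1-\eta)/2$, so $\mathcal L^\star=b+\eta$.

The feedback laws differ only on action 2, where they are Bernoulli with means $\theta$ and $1-\theta$. For small $\eta$, the KL divergence between the tasks is thus $\eta\log\frac{1+3\eta}{1-3\eta}\le7\eta^2$ per exploration sample. The count (4) holds for any $W$. So for small $\eta$, the number of exploration rounds is at most
$$
18/\eta^2+\tfrac43X+1\le19/\eta^2\le T/3.
$$
The total divergence is at most $133$.

Let $E$ be the event that at least half of the exploitation rounds play action 3. It depends only on the exploration samples and on any tie-breaking randomness. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for any two probability measures and any event (Lattimore and Szepesvári, 2020, Theorem 14.2). Hence $P(E)$ or $Q(E^c)$ is at least $c=e^{-133}/4$.

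Regret is at least $T/3$ on $E$ under $P$, and on $E^c$ under $Q$. It is never negative in either task, which gives the bound in expectation. ∎

**Remark 3.** Our proof still gives a bound for the printed schedule. If $W<6K\iota/\eta^2$, charge one unit for every round in the epochs $i\le6K\iota/\eta^2$. There are at most $(6K\iota/\eta^2)(1+\sqrt6/\eta)\le21K\iota/\eta^3$ such rounds, so Theorem 2 holds with this additive term in place of $W$. Consequently the printed statement is valid whenever $\iota\le K/3$ or $T\ge K\iota/\eta^{9/2}$.

## 6 Related Work

The setting, the assumptions, E2G and the original forms of Theorems 1 and 2 are due to Xie et al. (2021). So are the factorization (1) and the sign argument, which we reproved as Lemma 1. We know of no other proof of the E2G regret bound. Xie et al. (2022) use a related factorization when the feedback may contain the action, and Hu et al. (2024) study an information-theoretic objective. Both analyze different algorithms.

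Predicting the action from context and feedback, known as inverse kinematics, was brought to IGL by Maghakian et al. (2023) as an alternative to contrastive objectives. They write the posterior of the action as a mixture over latent rewards, and our score has the same shape. Zhang et al. (2024, 2026) prove regret bounds for algorithms that estimate this posterior under realizability. Our observation is that the original contrastive objective already measures the accuracy of an action predictor, with no realizability assumption, and that this shortens its analysis.

Balancing one exploration round against an epoch of exploitation is the idea of Langford and Zhang (2007), and our epoch count follows it. The usual analysis of their algorithm gets its dependence on $K$ from a variance bound and Bernstein's inequality; see Zhou (2015).

Lemma 2 combines the method of Chernoff (1952) with the convexity step of Hoeffding (1963), and we do not claim it as a new inequality. For indicators of disjoint events it is the familiar error bound for a plurality vote; see, for example, Li and Long (2026, Proposition 5). The exponential-moment calculation in Theorem 1 is also standard.

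## 7 Discussion

The simplification comes from adding to the objective a term that does not affect its maximizers. Under uniform exploration, the signed importance-weighted estimate becomes a probability with a small mean, and that mean is all Lemma 2 needs. A reversed decoder and a poor policy are then two cases of the single estimate (3). For a general logging policy we still use a second moment, since the batch theorem is stated in terms of one.

**Remark 4 (covering numbers).** Xie et al. mention that $\iota$ may be formed from other complexity measures. Here is the extension to covers. Suppose the classes are infinite, the maximizers exist and are measurable, and the scores have a sup-norm cover of size $N$ and radius $1/(2K\sqrt T)$. Then Theorem 2 holds with $\iota=4\log(2TN/\delta)$.

To see this, raise each center by the radius and clip it to $[0,1]$. Every score $q$ then has a raised center $\bar q$ with $q\le\bar q\le q+1/(K\sqrt T)$. If $q$ is selected, $\bar q$ scores at least as well as $q^\star$. Apply (3) to the $N$ raised centers, with $K\,\mathbb E\bar q-1$ in place of $\mathcal L$. For each $W<i\le T$, except with probability $\delta/(2T)$,
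$$
\mathcal L^\star-\mathcal L(\pi_i,\psi_i)\le\sqrt{2K\iota/i}+T^{-1/2}\le\sqrt{6K\iota/i}<\eta.
$$
By Lemma 1 the selected pair is not costly, and the rest of the proof is unchanged.

## Appendix A: Details for Remark 1

Both examples have one context, feedback $y=r$, a uniform baseline and exactly two policy–decoder pairs. Let $Z$ be the variable from the proof of Theorem 1 for the inferior pair. That pair is selected whenever $\sum_jZ_j>0$. We let $n\to\infty$, so that $\varepsilon\le\eta/2$ eventually holds, and apply the central limit theorem for uniformly bounded triangular arrays. Write $\Phi$ for the standard normal distribution function.

**$C$ cannot be replaced by $\sqrt C$.** Let $d$ be uniform and $K\ge8$. Let $\Psi=\{y\}$, and let $\Pi$ consist of "always play 1" and "always play 2". Take $R=(1,1-\gamma,0,\dots,0)$ with $\gamma=\sqrt{K/n}$. Assumption 2 holds with $\eta=1/2$, and $C=K$.

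The variable $Z$ has mean $-\gamma$ and variance tending to $2K$. So the policy loss is $\gamma$ with limiting probability $\Phi(-1/\sqrt2)>0.2$. Take $\delta=0.1$. With $\sqrt C$ in place of $C$, the claimed bound would be $(4K^{1/4}\sqrt\ell+o(1))/\sqrt n$. This is eventually below $\gamma$ if $K>256\ell^2$.

**The baseline cannot be omitted from $C$.** Let $K=3$, $R=(1,0,0)$ and $d=(1-2\rho,\rho,\rho)$ with $0<\rho\le1/4$. Let $\Pi$ contain only "always play 1", and take
$$
\Psi=\big\{\tfrac34y,\ \ \tfrac14+(\tfrac34-\gamma)y\big\},\qquad\gamma=1/\sqrt{n\rho}.
$$
Assumption 2 holds with $\eta=1/6$.

The variable $Z$ has mean $-2\gamma/3$. It equals $-1/(12\rho)$ on actions 2 and 3, so its limiting variance is at least $1/(72\rho)$. The decoder loss is therefore $\gamma$ with limiting probability at least $\Phi(-\frac23\sqrt{72})>\Phi(-6)$. Take $\delta=\Phi(-6)$. Omitting the baseline would give $C\le2$ and a decoder bound of at most $(\sqrt{72\ell}+o(1))/\sqrt n$. This is eventually below $\gamma$ if $\rho<1/(72\ell)$.
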